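\documentclass{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newenvironment{Proof}{\par\bgroup{\it Proof.}}{~~$\bullet$\egroup\par}

\def\Same{\hbox{\sf same}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}

\title{On the Order of Similarity Needed for\\ Bayes-Optimal Batch Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a batched hierarchical Bayesian problem, the labels within a batch are dependent, and the Bayesian similarity $P(\Same|x,x')$ does not determine their joint posterior. This paper determines how much accuracy is lost by relying on similarity. Similarity of order $k$ is the posterior distribution of the same/different pattern on every set of $k$ samples. Errors are counted up to a renaming of the $c$ classes, $R^*$ is the Bayes error, and nothing is assumed about the posterior.

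The paper first shows that order two gives error at most $\frac{11}{3}R^*$. It then shows that an order depending only on $\eps$ gives error at most $R^*(2-R^*)+\eps$, for every batch size and every number of classes. This is the Cover--Hart bound, and no order $o(\sqrt c)$ can improve on it. Finally, order $O_\eps(\sqrt c)$ gives error at most $R^*+\eps$. The worst-case excess error of the best similarity-based classifier therefore tends to exactly $1/4$ when $1\ll k\ll\sqrt c$, and to zero when $k\gg\sqrt c$.
\end{abstract}

\section{Introduction}

A model of whether two samples belong together can be reused when the classes change from one task to the next. The probability $P(\Same|x,x')$, called Bayesian similarity, is the best such model for nearest neighbor classification \cite{MH}. The guarantee available for it is of the type proved by Cover and Hart \cite{CH}, whose bound for an unrestricted number of classes is
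\begin{equation}\label{ch}
R\le R^*(2-R^*).
\end{equation}

Breuel \cite{Breuel} asked whether similarity can be used to reach the Bayes error $R^*$ itself. For a single two-class problem he showed that it can: similarity determines the decision regions, and labeled samples are needed only to name them. He argued, however, that the proper setting for similarity is the batched hierarchical one, in which each batch comes from its own task. There he observed that the $\binom n2$ similarities of a batch do not determine the probabilities of its $c^n$ labelings. This leaves open how well a batch can be classified from similarity, and how much more of the posterior is needed to do better.

Later work on single tasks gives excess risk bounds for two classes \cite{Bao}, and identifiability for many classes under geometric conditions on the posterior \cite{NIF}. It relies on labels being independent given the features. Work on grouped observations identifies a mixture of $m$ distributions from groups of size $2m-1$ \cite{VS}, and recovers information functionals of unidentified mixtures with errors that depend on a density bound or on the alphabet size \cite{BYL}. We restrict neither the number of tasks nor their distribution.

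The same question arises in Bayesian cluster analysis, where the posterior is routinely summarized by its matrix of similarities \cite{FI,WG}. That matrix determines the expectation of Binder's pair-counting loss \cite{Binder}, but comparisons of pair counting with the misclassification rate depend on the number and sizes of the classes \cite{Meila}. The Bayes rule for the misclassification rate \cite{DBD}, and its constant-factor approximation by a posterior draw \cite{DGS}, use the entire posterior. We know of no earlier guarantee from low-order marginals that holds for arbitrary posteriors uniformly in the number of classes.

This paper answers the question in terms of the \emph{order} $k$ of the similarity, the number of samples compared at once. Pairs give a universal constant factor (Theorem~\ref{pairs}). Bounded order attains Equation~\ref{ch} to within any fixed $\eps$ (Theorem~\ref{bounded}). Raising the order further does not improve this guarantee while $k=o(\sqrt c)$ (Theorem~\ref{lower}), and a large multiple of $\sqrt c$ comes arbitrarily close to the Bayes error (Theorem~\ref{upper}). Theorem~\ref{main} combines these results into a sharp threshold. Their implications and limitations are discussed in the last section.

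\section{Bayesian Similarity of Order $k$}

A task $\theta$ is drawn from a prior, and a batch $(x_1,\omega_1),\ldots,(x_n,\omega_n)$ is drawn from $P(x,\omega|\theta)$, with labels in $\{1,\ldots,c\}$. We observe the features. The labels induce a random partition $\Pi$ of the set of samples $V=\{1,\ldots,n\}$ into at most $c$ blocks, and we write $P$ for its posterior distribution. For $U\subseteq V$, let $\Pi|_U$ be the induced partition of $U$.

\begin{Definition}
The {\em similarity of order $k$} of $P$ is the collection of distributions of $\Pi|_U$ for $|U|\le k$. A {\em rule of order $k$} is a possibly randomized map from $n$, $c$ and this collection to a partition of $V$ into at most $c$ blocks.
\end{Definition}

Throughout, $k\ge2$. If the distribution of the features does not depend on $\theta$, then order two consists of the values $\int P(\Same|x_u,x_v,\theta)P(\theta)\,d\theta$ considered in \cite{Breuel}, and order $k$ is what training on $k$-tuples from a common batch estimates. In general, the probabilities are conditional on all features of the batch. Every distribution on partitions with at most $c$ blocks arises already in the first case: let $\theta$ be a labeling of $n$ distinct feature vectors.

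An \emph{agreement set} of two partitions $g$ and $h$ is a set $K\subseteq V$ with $g|_K=h|_K$. Let $A(g,h)$ be the largest value of $|K|/n$. Equivalently, $nA(g,h)$ is the maximum weight of a matching between the blocks $G$ of $g$ and the blocks $H$ of $h$, with weights $|G\cap H|$. Thus $d(g,h)=1-A(g,h)$ is the misclassification rate under the best naming of the blocks. Intersecting agreement sets shows that $d$ satisfies the triangle inequality. We write
\[
A_P(g)=\E_P A(g,\Pi),\qquad R_P(g)=1-A_P(g).
\]
The best values over partitions with at most $c$ blocks are $A^*(P)$ and $R^*(P)$, and a partition attaining them is a \emph{Bayes partition}. For a randomized rule, accuracy and error are also averaged over its output.

As in \cite{Breuel}, naming the blocks is left to labeled samples. By Hoeffding's inequality, $O(\eps^{-2}c\log c)$ random labeled samples from the batch select one of the $c!$ namings that is within $\eps$ of the best, in expectation.

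\begin{Definition}
$\Delta(c,k)$ is the infimum of the numbers $\eps$ for which some rule of order $k$ has error at most $R^*(P)+\eps$ for every $n$ and every posterior $P$ with at most $c$ classes.
\end{Definition}

We use two classical facts about bipartite graphs with nonnegative edge weights \cite{Schrijver}. First, no fractional matching has larger weight than the best matching. Second, the weight of the best matching equals the minimum of $\sum_v y_v$ over $y\ge0$ with $y_v+y_{v'}\ge w_{vv'}$ on all edges, and $y$ can be taken integral when the weights are (Egerv\'ary's theorem).

\section{Pairwise Similarity}

Two posteriors with the same pairwise similarity can have different Bayes partitions. Those partitions can be far apart, however, only if one of them has a large error.

\begin{Lemma}\label{near}
If $P$ and $P'$ have the same similarity of order two, then for all partitions $g$ and $h$,
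\[
d(g,h)\le\tfrac43\,\bigl(R_P(g)+R_{P'}(h)\bigr).
\]
\end{Lemma}

\begin{Proof}
Choose nonnegative integers with $y_G+y_H\ge|G\cap H|$ and total $nA(g,h)$. Give block $G$ a supply of $y_G$ bins, and likewise for $H$. Distribute the samples of each $G\cap H$ over the bins of $G$ and $H$, at most one to a bin. On each bin, one of $g,h$ is then a single block and the other consists of singletons. If $q$ denotes the size of a bin, the sum of $q-1$ over the nonempty bins is at least $n\,d(g,h)$.

Fix a bin with $q\ge2$, and let $\sigma$ be the fraction of its pairs that $\Pi$ joins. The mean $\bar\sigma$ is the same under $P$ and $P'$. If an agreement set of $\Pi$ with the single block contains $M\ge1$ samples of the bin, then
\[
\sigma\ge\frac{M(M-1)}{q(q-1)}\ge\Bigl(\frac{M-1}{q-1}\Bigr)^2 .
\]
So every such set omits at least $(q-1)(1-\sqrt\sigma)$ samples. If the classes of $\Pi$ meet the bin in $q_1,q_2,\ldots\ge1$ samples, an agreement set with the singletons omits at least
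\[
\sum_i(q_i-1)\ge\sum_i q_i(q_i-1)/q=(q-1)\sigma .
\]
By Jensen's inequality, the bin contributes at least $(q-1)(1-\sqrt{\bar\sigma}+\bar\sigma)\ge\frac34(q-1)$ to $nR_P(g)+nR_{P'}(h)$. Sum over the bins.
\end{Proof}

\begin{Theorem}\label{pairs}
There is a deterministic rule of order two with error at most $\frac{11}3R^*$ for all $n$, $c$ and $P$. There is also one that runs in polynomial time and has error at most $13R^*$.
\end{Theorem}

\begin{Proof}
Let $g$ be a Bayes partition for $P$. The first rule chooses $(P',h)$ to minimize $R_{P'}(h)$ among the posteriors with the given similarity. Then $R_{P'}(h)\le R^*$, so Lemma~\ref{near} gives $R_P(h)\le R^*+d(g,h)\le\frac{11}3R^*$.

The second rule joins two samples when their similarity exceeds $\frac12$. It deletes the vertices of induced three-vertex paths until a disjoint union of cliques remains. It gives distinct labels to the $c$ largest cliques (to all of them, if there are fewer) and labels the other samples arbitrarily.

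For the analysis, fix a largest agreement set of $g$ with each value of $\Pi$. Call a sample noisy if it is omitted with probability at least $\frac14$. There are at most $4nR^*$ noisy samples, and on the other samples the graph agrees with $g$. Suppose $b_1$ noisy samples are deleted and $b_2$ remain. Every deleted path contains a noisy sample, so at most $3b_1$ samples are deleted. The remaining non-noisy samples lie in at most $c$ cliques, so at most $b_2$ remaining samples lie outside the $c$ largest. The non-noisy samples in those cliques form an agreement set. Hence $n\,d(g,h)\le3b_1+2b_2\le12nR^*$.
\end{Proof}

Pairs do not suffice for Equation~\ref{ch}. Take $c=n\to\infty$ and $M=\lceil\sqrt n\rceil$. Under $P$, let the labels be independent, with probability $\frac12$ for one class and $\frac1{2M}$ for each of $M$ others. Under $P'$, let $\Pi$ be a single block with probability $\frac14+\frac1{4M}$, and let it consist of singletons otherwise. The similarities are equal. If the largest block of $h$ has size $\alpha n$, then
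\[
A_P(h)\le\tfrac12\alpha+o(1),\qquad A_{P'}(h)\le\tfrac14\alpha+\tfrac34(1-\alpha)+o(1).
\]
The first bound is Hoeffding's inequality with a union bound over at most $(n+1)^{M+1}$ matchings. The two accuracies sum to at most $\frac34+o(1)$. The Bayes accuracies tend to $\frac12$ and $\frac34$, so Equation~\ref{ch} would require a sum of $\frac{13}{16}$. The same example shows that $\frac43$ is optimal in Lemma~\ref{near}, and that no rule of order two has a factor below $\frac53$.

\section{Similarity of Bounded Order}

In terms of accuracy, Equation~\ref{ch} reads $A\ge(A^*)^2$. We now show that bounded order attains this. The idea is to compare the Bayes partitions of several posteriors with the same similarity. For each of them, we compute the probability that a given sample is correctly classified, conditional on the same/different pattern in a bounded neighborhood of that sample. These probabilities are meaningful under all of the posteriors at once, and they nearly form a fractional matching. The choice of a radius at which further conditioning changes little is borrowed from correlation rounding \cite{BRS}.

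\begin{Lemma}\label{transfer}
Let $s,t$ be positive integers, let $P_1,\ldots,P_t$ have the same similarity of order $(2st)^s$, and let $g_1,\ldots,g_t$ be partitions. There are random variables $X_1,\ldots,X_t\in[0,1]$ on one probability space such that, for all $a$ and $b$,
\[
\E X_a=A_{P_a}(g_a),\qquad A_{P_a}(g_b)\ge\E[X_aX_b]-4/\sqrt s .
\]
\end{Lemma}

\begin{Proof}
For every $a$ and every partition $\pi$, fix a largest agreement set $K_a(\pi)$ of $g_a$ and $\pi$.

\emph{Neighborhoods.} Divide every block of every $g_a$ into \emph{groups}. A block with fewer than $2s$ samples is a single group. A larger block is divided uniformly at random into groups of prescribed sizes between $s$ and $2s-1$. Call two samples adjacent if they share a group of some $g_a$. The ball $N_j(u)$ of radius $j$ around $u$ has at most $(2st)^j$ elements. For a group $Q$, put $N_j(Q)=\bigcup_{v\in Q}N_j(v)$, so that
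\begin{equation}\label{nest}
N_j(u)\subseteq N_j(Q)\subseteq N_{j+1}(u)\qquad(u\in Q).
\end{equation}
Draw $j$ uniformly from $\{0,\ldots,s-1\}$. The groups, $j$ and $\Pi$ are independent. With the groups and $j$ fixed, define
\begin{align*}
\xi_b(u)&=P_b\bigl(u\in K_b(\Pi)\;\big|\;\Pi|_{N_j(u)}\bigr),\\
\xi_b^Q(u)&=P_b\bigl(u\in K_b(\Pi)\;\big|\;\Pi|_{N_j(Q)}\bigr)\qquad(u\in Q).
\end{align*}
Both are functions of $\Pi|_{N_s(u)}$, whose distribution is common to all the posteriors. They are therefore defined almost surely under every $P_a$, with the same joint distribution.

Under $P_b$, the values of $\xi_b(u)$ at radii $0,\ldots,s$ form a martingale in $[0,1]$, so its mean squared increments sum to at most one. By Equation~\ref{nest} and orthogonality, $\E(\xi_b^Q(u)-\xi_b(u))^2$ is at most the mean squared increment from $j$ to $j+1$. Averaging over $j$ gives
\begin{equation}\label{stable}
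\E\,|\xi_b^Q(u)-\xi_b(u)|\le1/\sqrt s
\end{equation}
under every $P_a$, for every fixed choice of groups and every $u\in Q$.

Let $X_a=\xi_a(u)$, where $u$ is uniform on $V$, the groups and $j$ are random, and $\Pi|_{N_j(u)}$ has the common distribution. The tower property gives $\E X_a=A_{P_a}(g_a)$ and
\begin{equation}\label{product}
\E[X_aX_b]=\frac1n\,\E_{P_a}\sum_{u\in K_a(\Pi)}\xi_b(u).
\end{equation}

\emph{Constraints within a group.} Fix $a,b$, draw $\Pi$ from $P_a$, and put $K=K_a(\Pi)$. A \emph{cell} is a nonempty set $Z=K\cap G\cap H$, where $G$ is a block of $g_a$ and $H$ is a block of $g_b$. Let $Q$ be a group of $g_a$ or of $g_b$, and let $u_1,\ldots,u_q\in Q$ lie in distinct cells. We claim that
\begin{equation}\label{clique}
\sum_i\xi_b^Q(u_i)\le1 .
\end{equation}
Recall that $\Pi$ and $g_a$ coincide on $K$. If $Q$ is a group of $g_a$, the $u_i$ lie in one class of $\Pi$ and in distinct blocks of $g_b$. If $Q$ is a group of $g_b$, they lie in one block of $g_b$ and in distinct classes of $\Pi$. In both cases $g_b$ and $\Pi$ disagree on every pair of them. So for every $\pi$ with $\pi|_Q=\Pi|_Q$, the set $K_b(\pi)$ contains at most one $u_i$. All terms in Equation~\ref{clique} are conditioned on the same pattern, which includes $\Pi|_Q$, and the claim follows.

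\emph{A fractional matching.} Let $G$ be a block of $g_a$. For a group $Q\subseteq G$ of $g_a$ and a cell $Z\subseteq G$, let $m_Q(Z)$ be the maximum of $\xi_b^Q$ on $Z\cap Q$, or zero if that set is empty. Equation~\ref{clique} gives $\sum_Z m_Q(Z)\le1$. Put
\[
\alpha_Z=\sum_{Q\subseteq G}\frac{|Q|}{|G|}\,m_Q(Z),\qquad
\delta_Q=\max_{Z\subseteq G}\left|\frac{|Z\cap Q|}{|Q|}-\frac{|Z|}{|G|}\right| .
\]
Then $\sum_{Z\subseteq G}\alpha_Z\le1$. If $Q=G$, then $\delta_Q=0$. Otherwise $Q$ is a uniform subset of $G$ of size at least $s$, independent of the cells, and summing the hypergeometric variances gives $\E\delta_Q^2\le1/s$. For each cell,
\[
\sum_{u\in Z}\xi_b(u)\le|Z|\alpha_Z+e_Z,
\]
where
\[
e_Z=\sum_{Q\subseteq G}\Bigl(|Q|\,\delta_Q\,m_Q(Z)+\sum_{u\in Z\cap Q}|\xi_b^Q(u)-\xi_b(u)|\Bigr).
\]
With Equation~\ref{stable}, this gives $\E\sum_Z e_Z\le2n/\sqrt s$, the sum being over all cells.

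The same construction with the blocks and groups of $g_b$ gives numbers $\beta_Z$ and $e'_Z$ with the same bounds, and $\sum_{Z\subseteq H}\beta_Z\le1$ for each $H$. Regard the cells as edges of weight $|Z|$ between the blocks of $g_a$ and those of $g_b$. Then $\min(\alpha_Z,\beta_Z)$ is a fractional matching, so some matching has weight at least
\[
\sum_Z|Z|\min(\alpha_Z,\beta_Z)\ge\sum_{u\in K}\xi_b(u)-\sum_Z(e_Z+e'_Z).
\]
The union of its cells is an agreement set of $g_b$ and $g_a$ inside $K$, hence an agreement set of $g_b$ and $\Pi$. Take expectations and apply Equation~\ref{product}.
\end{Proof}

The products in Lemma~\ref{transfer} lead to the square in the Cover--Hart bound.

\begin{Theorem}\label{bounded}
Let $s\ge25$ be an integer and let $k\ge(2s^3)^s$. There is a rule of order $k$ whose error, for all $n$, $c$ and $P$, is at most
\[
R^*(2-R^*)+5/\sqrt s .
\]
\end{Theorem}

\begin{Proof}
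Let $\mathcal C$ be the compact set of posteriors with the given similarity. Consider the game in which we choose one of the finitely many partitions $h$, an opponent chooses $P\in\mathcal C$, and we receive $A_P(h)-A^*(P)^2$. The rule plays an optimal mixed strategy. By the minimax theorem, it suffices to show that for every finitely supported distribution $\mu$ on $\mathcal C$,
\begin{equation}\label{game}
v:=\max_h\E_{P\sim\mu}A_P(h)\ \ge\ \E_{P\sim\mu}A^*(P)^2-5/\sqrt s .
\end{equation}

Put $t=s^2$. Draw $P_1,\ldots,P_t$ independently from $\mu$, and let $g_a$ be a fixed Bayes partition for $P_a$. Apply Lemma~\ref{transfer}, and let $\bar X=\frac1t\sum_aX_a$. With the convention $0/0=0$, the Cauchy--Schwarz inequality gives
\[
A^*(P_a)^2=(\E X_a)^2\le\E[X_a\bar X]\;\E[X_a/\bar X].
\]
The last factor has average at most one over $a$. Therefore
\begin{equation}\label{sample}
\frac1t\sum_aA^*(P_a)^2\le\max_b\E[X_b\bar X]\le\max_b\frac1t\sum_aA_{P_a}(g_b)+\frac4{\sqrt s}.
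\end{equation}
Given $P_b$, the terms $A_{P_a}(g_b)$ with $a\ne b$ are independent, lie in $[0,1]$, and have mean at most $v$. Their centered sum, divided by $t$, is sub-Gaussian with variance parameter $1/(4t)$ by Hoeffding's lemma. So the last maximum has expectation at most
\[
v+\frac1t+\sqrt{\frac{\ln t}{2t}}\le v+\frac1{\sqrt s}.
\]
Taking expectations in Equation~\ref{sample} proves Equation~\ref{game}.
\end{Proof}

\section{Orders Below $\sqrt c$}

One might expect the gap between $A^*$ and $(A^*)^2$ to close as the order grows. The obstacle is that classes can be merged on a large scale without any change in the similarity of low order. The traces of the merging are canceled exactly by a small fraction of the samples, placed in much larger classes.

We construct such mergings with urns, as in Kingman's paintbox \cite{Kingman}. An \emph{urn} consists of finitely many colors with positive weights and a nonnegative weight of \emph{dust}. Its total weight is $W>0$. Objects draw from it independently, in proportion to weight. Objects of the same color form a block, and each object that draws dust is a singleton. Colors of weight one are \emph{light} and the others are \emph{heavy}.

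Interpolation at the squares, used below, comes from \v{S}palek's dual polynomial for OR \cite{Spalek}. Bun, Kothari and Thaler \cite{BKT} proved a closely related lower bound for testing the image size of a function, with a loss of logarithmic factors. Reweighting a Poisson urn avoids such a loss.

\begin{Lemma}\label{urns}
Let $L>1$ and $B=2Lk^2$. There are two random urns, {\em fine} and {\em coarse}, that induce the same distribution on partitions of $k$ objects and have the following properties. In both, an object draws a heavy color with probability at most $4/L$. The fine urn has no light colors. The coarse urn has no dust, and it satisfies $\E[1/W]\le1/B$ and $\E\Lambda\le2B$, where $\Lambda$ is its number of light colors.
\end{Lemma}

\begin{Proof}
Put $z_j=Lj^2$ for $0\le j\le k$. Lagrange interpolation gives $q(1)=\sum_j\lambda_jq(z_j)$ for all polynomials $q$ of degree at most $k$, where
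\[
\lambda_j=\prod_{i\ne j}\frac{1-Li^2}{L(j^2-i^2)} .
\]
We have $\lambda_0>0$. For $j\ge1$, the identity $\prod_{i\ne j}|j^2-i^2|=\frac12(k-j)!\,(k+j)!$ gives
\begin{equation}\label{decay}
|\lambda_j|\le\frac2{Lj^2}\,\frac{k!^2}{(k-j)!\,(k+j)!}
=\frac2{Lj^2}\prod_{i=1}^j\Bigl(1-\frac j{k+i}\Bigr)\le\frac{2e^{-j^2/(2k)}}{Lj^2}.
\end{equation}
Separating positive and negative parts, we obtain
\begin{equation}\label{moments}
\lambda_0q(0)+\sum_{j\ge1}\lambda_j^+q(z_j)=q(1)+\sum_{j\ge1}\lambda_j^-q(z_j).
\end{equation}

Begin with two preliminary urns in which the numbers of colors of different weights are independent Poisson variables. The fine one has dust $B\lambda_0$ and on average $B\lambda_j^+/z_j$ colors of weight $z_j$, for $j\ge1$. The coarse one has on average $B$ light colors and $B\lambda_j^-/z_j$ colors of weight $z_j$. Write $\E_0$ for expectation under either one. The urns of the lemma are obtained by reweighting these distributions with the density $W^k/\E_0W^k$.

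Let $\kappa_b$ be the $\E_0$-expectation of the sum of the $b$-th powers of the color weights, with the dust added when $b=1$. Equation~\ref{moments} with $q(z)=z^{b-1}$ shows that $\kappa_1,\ldots,\kappa_k$ are the same for both urns. Consider a partition of $k$ objects with block sizes $b_1,\ldots,b_l$. The reweighting cancels the denominator $W^k$ in its probability. The factorial moments of a Poisson variable are the powers of its mean, so the sum over distinct colors for the blocks factors. The probability is thus $\kappa_{b_1}\cdots\kappa_{b_l}/\E_0W^k$. These probabilities sum to one, so they are the same for both urns.

Let $M=(\E_0W^k)^{1/k}\ge\kappa_1\ge B$. If $Y$ counts the colors of weight $z$, the Poisson distribution satisfies $\E_0[Yf(W)]=\E_0Y\cdot\E_0f(W+z)$. With Minkowski's inequality and Equation~\ref{decay}, this bounds the probability of drawing a color of weight $z_j$ by
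\[
B|\lambda_j|\,\frac{\E_0(W+z_j)^{k-1}}{M^k}\le B|\lambda_j|\,\frac{(M+z_j)^{k-1}}{M^k}\le|\lambda_j|\,e^{kz_j/B}\le\frac2{Lj^2}.
\]
The sum over $j$ is less than $4/L$. In the same way, $\E\Lambda\le B(1+1/M)^k\le2B$, and $\E[1/W]=\E_0W^{k-1}/M^k\le1/B$.
\end{Proof}

We apply the urns to a batch that is organized either by the rows or by the columns of a grid. Similarity reveals both possibilities, but not which of them has been spoiled by merging.

\begin{Theorem}\label{lower}
Let $k^2<c$, $\eta=(k^2/c)^{1/3}$ and $0<a<1$. There are posteriors $P$ and $P'$ with at most $c$ classes and the same similarity of order $k$ such that
\[
|A^*(P)-a|\le7\eta,\qquad|A^*(P')-(1-a)|\le7\eta .
\]
For every rule of order $k$ there is a $y\in[0,1]$ such that its accuracy is at most $ay+7\eta$ under $P$, and at most $(1-a)(1-y)+7\eta$ under $P'$.
\end{Theorem}

\begin{Proof}
Let $V$ be a $c\times c$ grid, and take $L=1/\eta$. Under $P$, with probability $a$ the rows are merged into classes by the fine urn, and otherwise the columns are merged by the coarse urn. Under $P'$, with probability $a$ the rows are merged by the coarse urn, and otherwise the columns are merged by the fine urn. Any $k$ samples meet at most $k$ rows and $k$ columns, so the similarities agree by Lemma~\ref{urns}.

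Fix any partition $h$, and put $y=A(h,\mathrm{rows})$. Since $A(\mathrm{rows},\mathrm{columns})=1/c\le\eta$, the triangle inequality gives $A(h,\mathrm{columns})\le1-y+\eta$. Merging by the fine urn affects only the lines that draw heavy colors. It therefore changes the expected accuracy of $h$ by at most $4\eta$.

Next suppose that the rows are merged by the coarse urn, and condition on the urn. Let $w_{rH}$ be the fraction of row $r$ that lies in block $H$ of $h$. A light color $i$ meets $H$ in $cY_{iH}$ samples, where $Y_{iH}$ is the sum of $w_{rH}$ over the rows of color $i$. We have
\[
\E Y_{iH}=\frac1W\sum_rw_{rH},\qquad\sum_H\mathrm{Var}\,Y_{iH}\le\frac1W\sum_{r,H}w_{rH}^2\le\frac cW .
\]
Along any matching, the means sum to at most $c/W$. The deviations sum to at most $\sum_i\max_H|Y_{iH}-\E Y_{iH}|$, whose expectation is at most $\Lambda\sqrt{c/W}\le\sqrt{\Lambda c}$. Now average over the urn, counting all heavy rows as correct. The accuracy of $h$ is at most
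\[
\frac4L+\frac1B+\sqrt{\frac{2B}c}\le4\eta+\eta+2\eta=7\eta .
\]
The same holds for the columns.

It follows that $A_P(h)\le ay+7\eta$ and $A_{P'}(h)\le(1-a)(1-y)+7\eta$. Also, $A_P(\mathrm{rows})\ge a-4\eta$ and $A_{P'}(\mathrm{columns})\ge1-a-4\eta$. This gives the Bayes accuracies. A rule has the same output distribution under $P$ and $P'$, and we average $y$ over that distribution.
\end{Proof}

Let $k=o(\sqrt c)$. A rule that meets Equation~\ref{ch} under $P'$ up to $o(1)$ must have $y\le a+o(1)$. Its accuracy under $P$ is then at most $a^2+o(1)$. So the curve $R^*(2-R^*)$ cannot be lowered at any point without being violated at another. At $R^*=\frac12$ it cannot be lowered at all.

The theorem does not depend on an atypical batch. Let the features be uniform on the grid, independently of $\theta$, and let the batch size tend to infinity. Any labeling of the batch gives a randomized labeling of the grid, by copying the label of a random sample at each point. This loses only $o(1)$ in accuracy, so the same bounds hold in the limit.

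\section{Orders Above $\sqrt c$}

It remains to show that a large multiple of $\sqrt c$ suffices. At that order we can estimate the accuracy of every candidate partition. Two known ideas are combined. The value of a matching problem of bounded degree can be estimated by local exploration \cite{NO}. And a search among $N$ items can be imitated by a polynomial of degree $O(\sqrt N)$, as in the polynomial method for quantum search \cite{NS,BBCMW}. We prove the versions that we need.

\begin{Lemma}\label{poly}
For every $0<\eps<1$ there is a constant $C(\eps)$ with the following property. For every partition $g$ with at most $c$ blocks, there is a polynomial $f_g$ of degree at most $C(\eps)\sqrt c$ in the indicators $1[u\hbox{ and }v\hbox{ share a block of }\pi]$ such that
\[
|f_g(\pi)-A(g,\pi)|\le4\eps\quad\hbox{for all partitions }\pi .
\]
\end{Lemma}

\begin{Proof}
Put $s=\lceil\eps^{-2}\rceil$, $D=\lceil s/\eps\rceil$ and $\tau=\lceil D^2/\eps^2\rceil$. Number the blocks $G_i$ of $g$ so that $p_i=|G_i|/n$ is nonincreasing. We refer to the blocks of $\pi$ as classes.

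\emph{Sampling.} Draw $s$ \emph{probes} from each $G_i$, uniformly and with replacement, and list all $N\le sc$ probes block by block. Let $w_{ij}$ be $p_i$ times the fraction of the probes of $G_i$ that fall in class $j$. Its mean is the fraction of $V$ lying in both $G_i$ and class $j$, and $\sum_j\mathrm{Var}\,w_{ij}\le p_i^2/s$. So the maximum weight of a matching for $w$ differs from $A(g,\pi)$ by at most $\sum_ip_i/\sqrt s\le\eps$ in expectation. It suffices to approximate this weight within $3\eps$ for fixed probes, and then to average the polynomials over the probes.

\emph{Pruning.} The edges are the pairs $(i,j)$ with $w_{ij}>0$. At each class, keep only the edges to the first $D$ blocks. A deleted edge $(i,j)$ has weight at most $p_i\le sw_{i'j}$ for each of the $D$ kept edges $(i',j)$, and hence at most $(s/D)\sum_{i'}w_{i'j}$. The weights sum to one, so the best matching loses at most $s/D\le\eps$. Let $\nu$ be its weight in the pruned graph. Blocks now have degree at most $s$ and classes have degree at most $D$.

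\emph{Prices.} Let $b_j$ be the largest remaining weight at class $j$, so that $\sum_jb_j\le1$. By Egerv\'ary's theorem, $\nu$ is the minimum over $y_j\in[0,b_j]$ of the convex function
\[
F(y)=\sum_jy_j+\sum_i\max\Bigl(0,\ \max_{j:\,(i,j)\ \mathrm{kept}}(w_{ij}-y_j)\Bigr).
\]
Let each block choose a maximizing class, or none if its term is zero. Ties are broken by the order of its own probes. A subgradient is then given by $\gamma_j=1-\#\{\hbox{blocks choosing }j\}$, and $|\gamma_j|\le D$. Start at $y^0=0$, and let $y_j^{l+1}$ be the projection of $y_j^l-b_j\gamma_j^l/(D\sqrt\tau)$ onto $[0,b_j]$. If $y^*$ is a minimizer, expanding $(y_j^{l+1}-y_j^*)^2$ and telescoping gives $\sum_{l<\tau}\gamma_j^l(y_j^l-y_j^*)\le b_jD\sqrt\tau$. Hence
\[
0\le\frac1\tau\sum_{l<\tau}F(y^l)-\nu\le\frac D{\sqrt\tau}\le\eps .
\]
Write this average of $F$ as $\sum_i\phi_i$. Here $\phi_i$ collects the term of block $i$ and the prices of the classes whose first block is $i$. There are at most $s$ such classes, and each has $b_j\le p_i$. So $0\le\phi_i\le(s+1)p_i$.

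\emph{Searches.} A \emph{search} is given a probe $u$ and a position in the list. It returns the first probe from that position onward that is in the class of $u$, or reports that there is none. With $sD$ searches we find the first $sD$ probes of a class, and these determine its kept edges and their weights. So $s^2D$ searches reveal all kept edges at the classes that meet the probes of a given block. Each price update passes information across one more block. Therefore $\phi_i$ is determined after exploring at most $(sD+1)^\tau$ blocks in this way. It is computed by a decision tree of searches of depth at most $\ell=s^2D(sD+1)^\tau$, which depends only on $\eps$. Give the value zero to the leaves that no partition reaches.

\emph{Polynomials.} For a positive integer $r$, define
\[
q(z)=\Bigl(\frac{\sin r\vartheta}{r\sin\vartheta}\Bigr)^4,\qquad z=N\sin^2\vartheta .
\]
This is a polynomial in $z$ of degree $2(r-1)$. It satisfies $q(0)=1$ and $0\le q(z)\le N^2/(r^4z^2)$ for $0<z\le N$.

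A search looks for the first one in a sequence of pair indicators $I_1,I_2,\ldots$. Give the answer $v$ the weight $I_v\,q(I_1+\cdots+I_{v-1})$, and give the answer ``none'' the weight $q(\sum_vI_v)$. The correct answer has weight exactly one. The other weights are nonnegative, and their sum is at most $\sum_{z=1}^Nq(z)\le\delta:=2N^2/r^4$.

Give each leaf the product of the weights along its path. The correct leaf has weight one, and all leaves together have weight at most $(1+\delta)^\ell$. The weighted sum of the leaf values is thus a polynomial of degree at most $2r\ell$ that is within $(s+1)p_i((1+\delta)^\ell-1)$ of $\phi_i$. Since $N\le sc$, these errors sum to at most $\eps$ once $r$ is a sufficiently large multiple of $\sqrt c$, the multiple depending only on $\eps$. Add the polynomials over $i$.
\end{Proof}

\begin{Theorem}\label{upper}
If $k\ge2C(\eps)\sqrt c$, there is a deterministic rule of order $k$ with error at most $R^*+8\eps$ for all $n$ and $P$.
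\end{Theorem}

\begin{Proof}
Each monomial of $f_g$ involves at most $k$ samples, so the similarity determines $\E_Pf_g(\Pi)$. Choose $g$ to maximize this number, which is within $4\eps$ of $A_P(g)$.
\end{Proof}

The last three sections together give the threshold announced in the introduction.

\begin{Theorem}\label{main}
The worst-case excess error satisfies
\[
\Delta(c,k)\to\tfrac14\ \hbox{ if }k\to\infty\hbox{ and }k/\sqrt c\to0,\qquad
\Delta(c,k)\to0\ \hbox{ if }k/\sqrt c\to\infty .
\]
For fixed $\eps$, the least order $k$ with $\Delta(c,k)\le\eps$ is bounded independently of $c$ if $\eps>\frac14$, and is $\Theta(\sqrt c)$ if $0<\eps<\frac14$.
\end{Theorem}

\begin{Proof}
Since $R^*(1-R^*)\le\frac14$, Theorem~\ref{bounded} gives $\Delta(c,k)\le\frac14+5/\sqrt s$ for $k\ge(2s^3)^s$. Theorem~\ref{lower} with $a=\frac12$ gives $\Delta(c,k)\ge\frac14-14(k^2/c)^{1/3}$. Theorem~\ref{upper} supplies the remaining upper bound.
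\end{Proof}

\section{Discussion}

We have seen that similarity keeps much of its value in hierarchical problems, although it no longer determines the posterior. Pairwise similarity alone classifies a batch within a constant factor of the Bayes error, however many classes there are and however their labels depend on one another. This gives a worst-case justification for summarizing a posterior over partitions by its similarity matrix.

For a single two-class task, the Cover--Hart gap is a defect of the nearest neighbor rule, and it disappears when similarity is used properly \cite{Breuel}. For batches with many classes, the same gap is a property of the information. Bounded order attains the bound, and no procedure improves on it with similarity of order $o(\sqrt c)$. Comparisons of $O_\eps(\sqrt c)$ samples, in contrast, reduce the excess error to $\eps$ for batches of any size.

Several quantitative questions remain open. The best factor for pairs lies between $\frac53$ and $\frac{11}3$. The shape of the transition when $k$ is a constant multiple of $\sqrt c$ has not been determined. Theorems~\ref{bounded} and~\ref{upper} concern the information contained in exactly known similarities: their orders grow exponentially in a power of $1/\eps$, and we do not claim that their rules can be computed efficiently.

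\end{document}
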